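# Learning Intersections of Halfspaces with Massart Noise under the Gaussian Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider PAC learning an intersection of $k$ halfspaces on $\mathbb R^d$ from Gaussian examples whose labels are flipped with unknown probabilities $\eta(x)\le\eta$. The goal is error $\mathrm{OPT}+\epsilon$. For $k\ge2$, the best previous guarantee was that of agnostic polynomial regression, which takes time $d^{\widetilde O(\log k/\epsilon^2)}$. We show that the complexity of the problem is governed by the Gaussian mass $\gamma\ge\epsilon$ of the target polytope.

- For $\eta<1/2$, we give an algorithm with sample and computational complexity $d^{\,\mathrm{polylog}(k/(\beta\epsilon))/\gamma^2}$, where $\beta=1-2\eta$. For polytopes of constant mass, this is quasi-polynomial in all parameters. The output is an intersection of $O(k\log(1/\epsilon))$ halfspaces.
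- For every constant $\eta>0$, we prove a Statistical Query (SQ) lower bound of $d^{\Omega(1/\gamma^2)}$, already for $k=2$. The exponent of our algorithm is therefore optimal up to polylogarithmic factors.
- For $\eta=1/2$, we prove an SQ lower bound of $d^{\Omega(1/\epsilon)}$, even for two halfspaces whose intersection has mass $1/4$.

The algorithm uses low-degree polynomials to simulate shifts of the Gaussian. Its analysis rests on a structural result: a Gaussian polytope either keeps half of its mass when its facets move slightly inward, or lies almost entirely in a thin slab along one facet.

## 1 Introduction

This paper concerns the learnability of polytopes under semi-random label noise. We begin with the model and with what is known about it.

### 1.1 Background

A *polytope with $k$ facets* is a set $K=\{x\in\mathbb R^d: a_j\cdot x\le b_j,\ j\in[k]\}$, where the $a_j$ are unit vectors. It need not be bounded. Learning polytopes from Gaussian examples is a classical problem [BK97, KOS08, Vem10]. We study it in the noise model of [MN06]. Throughout, $\mathcal N$ is the standard Gaussian measure.

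**Definition 1.1 (Learning Polytopes with Massart Noise).** Let $f$ equal $+1$ on an unknown polytope $K$ and $-1$ elsewhere. An example $(x,y)\sim\mathcal D$ has $x\sim\mathcal N$. Its label is $-f(x)$ with probability $\eta(x)$ and $f(x)$ otherwise, for an unknown function $\eta(x)\le\eta\le1/2$. The learner must output $h$ with $\Pr[h(x)\ne y]\le\mathrm{OPT}+\epsilon$, where $\mathrm{OPT}=\Pr[f(x)\neq y]$. We write $\beta=1-2\eta$.

For one halfspace, the problem was treated by Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [DKK+22]. If the smaller side of the halfspace has mass $\gamma\ge\epsilon$ and $\eta\in(0,1/2)$ is constant, the exponent of $d$ is $\Theta(\log(1/\gamma))$. For $\eta=1/2$ it is $\Theta(\log(1/\epsilon))$. Both are far below the agnostic exponent $\Theta(1/\epsilon^2)$ [DKPZ21].

### 1.2 Motivation for this Work

For two or more halfspaces, we know of no earlier way to exploit the Massart condition and reach error $\mathrm{OPT}+\epsilon$. The related results fall into three groups.

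**Agnostic learning.** Polynomial regression reaches error $\mathrm{OPT}+\epsilon$ in time $d^{\widetilde O(\log k/\epsilon^2)}$ [KOS08, PSW26], and [TV26] gives a proper learner. The lower bounds of [DKPZ21, HSSV22] use unrestricted label noise. The algorithm of [DIKZ25] is polynomial in $d$, but it is exponential in $k/\epsilon$ and has error $k\cdot\widetilde O(\mathrm{OPT})+\epsilon$.

**Clean or one-sided labels.** Without noise, the bounds of [Vem10] are exponential in either $k$ or $1/\epsilon$, and the more general algorithm of [PV26] is exponential in $\sqrt d$. Logarithmic exponents of $d$ are known for reliable learning of a halfspace [DRZ24], and for polytopes in a related model [DIKM26]. Reliable learning provides one label that can be trusted, whereas Massart noise corrupts both.

**Massart lower bounds.** A remark in [DKK+22] observes that their lower bound method, whose exponent is logarithmic, also applies to intersections of two homogeneous halfspaces. That work gives no algorithm for intersections.

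Thus, even for $k=2$ and constant $\eta$, the exponent was only known to lie between $\log(1/\epsilon)$ and roughly $1/\epsilon^2$.

**Question 1.2.** *Can polytopes be learned in quasi-polynomial time under Massart noise with $\eta<1/2$, or is the problem as hard as agnostic learning?*

**Question 1.3.** *Does the answer change when $\eta=1/2$?*

### 1.3 Our Results

**Noise bounded away from $1/2$.** Both outcomes in Question 1.2 occur, and the mass of the polytope decides between them. Our main result is the following algorithm (see Theorem 4.1).

**Theorem 1.4 (Learning Massart Polytopes).** *Let $\eta<1/2$ and $0<\epsilon\le\gamma$. Polytopes with $k$ facets and Gaussian mass at least $\gamma$ can be learned to error $\mathrm{OPT}+\epsilon$ under $\eta$-Massart noise with $d^{\,\mathrm{polylog}(k/(\beta\epsilon))/\gamma^2}$ samples and time. The hypothesis is a polytope with $O(k\log(1/\epsilon))$ facets.*

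Nothing is assumed about the angles between the facets or about the mass of the complement. For example, let $\gamma$ be constant and let $k$, $1/\epsilon$ and $1/\beta$ be polynomial in $d$. Our running time is then $2^{\mathrm{polylog}(d)}$, while polynomial regression takes time $2^{\mathrm{poly}(d)}$.

In the SQ model, quasi-polynomial complexity is needed even for $k=1$ and $\gamma\ge1/2$ [DKK+22]. We show that the factor $1/\gamma^2$ is needed as well.

**Theorem 1.5 (SQ Lower Bound for Two Halfspaces).** *There is a constant $c>0$ such that the following holds for all large $d$. Let $\eta\in(0,1/2]$, $d^{-1/4}\le\gamma\le c\eta$ and $\epsilon\le\gamma$. Consider an SQ algorithm that learns intersections of two halfspaces of mass at least $\gamma$ to error $\mathrm{OPT}+\epsilon$ under $\eta$-Massart noise. It must make more than $2^{\sqrt d}$ queries, or a query of tolerance $d^{-\Omega(\eta^2/\gamma^2)}$.*

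For $\gamma=\epsilon$ and constant $\eta$, this matches the agnostic upper bound for $k=2$ up to logarithmic factors in the exponent.

**General Massart noise.** When $\eta=1/2$, large mass no longer yields quasi-polynomial time.

**Theorem 1.6 (SQ Lower Bound for $\eta=1/2$).** *There is a constant $c>0$ such that the following holds for all large $d$ and $d^{-1/2}\le\epsilon\le c$. Consider an SQ algorithm that learns intersections of two orthogonal homogeneous halfspaces to error $\mathrm{OPT}+\epsilon$ under $1/2$-Massart noise. It must make more than $2^{\sqrt d}$ queries, or a query of tolerance $d^{-\Omega(1/\epsilon)}$.*

**Remark 1.7.** The power of the logarithm in Theorem 1.4 is large, and we have not optimized it. We do not know whether the exponent in Theorem 1.6 is tight.

### 1.4 Brief Overview of Techniques

**Shifting the Gaussian.** We build on the central idea of [DKK+22]. Under Massart noise, the average label has the correct sign under *any* weighting that concentrates on one side of the target. A suitable weighting is an exponential that recenters the Gaussian, and a truncated series simulates it with degree logarithmic in the desired accuracy. The target itself never has to be approximated by a polynomial. We also borrow their steps of conditioning on a thin band, projecting orthogonally, and trying many sequences of updates. Growing a subspace by repeated conditioning appears in [DIKZ25].

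**From halfspaces to polytopes.** A slice of a halfspace is a halfspace, so a shifted Gaussian always fits inside it. A slice of a polytope can be thin, and then no low-degree weighting detects it. Our main contribution is to show that thinness is the only obstruction, and that it can be removed by approaching the slice gradually from the interior.

**Lower bounds.** We use the moment-matching duality of [DKK+22], with a sharper estimate of how much a polynomial can concentrate on a short interval. For $\eta=1/2$ we add their device of erasing the signal outside a band.

### 1.5 Organization

Section 2 explains the proofs, and Section 3 collects standard facts. Section 4 proves Theorem 1.4. Section 5 proves Theorems 1.5 and 1.6.

## 2 Detailed Technical Overview

### 2.1 Learning Massart Polytopes: Theorem 1.4

**Denoising a slice.** Condition on the projection of $x$ onto a known subspace $U$ of polylogarithmic dimension. The remaining coordinates are Gaussian, and $K$ restricts to a polytope in them. We estimate the average label under a narrow Gaussian centered at each point. Its sign is correct at nearly all points that are $\delta$-far from the boundary of the slice. The degree required is $1/\delta^2$ times a polylogarithmic factor. We call the slice *visible* if its $\delta$-interior has non-negligible mass.

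**Finding a facet.** In a visible slice, the denoised positive set has almost no mass far beyond any facet. Recenter the Gaussian at a random point and restrict it to this set. If the center falls far beyond a facet, the mean is pushed back along that facet's normal. This produces a short list containing an approximation to the normal of every nearby facet. Adding such a vector to $U$ shrinks the unknown part of the normal.

**Reaching the boundary.** We need visible slices close to every significant facet. We also need them in every significant cap of $K$, in order to set thresholds that do not cut into $K$. We start at a visible slice and repeatedly move halfway toward the desired one. By log-concavity, a move preserves mass but halves the margin $\delta$.

Our structural result restores the margin. Either we can do so at the cost of a constant factor in mass, or the slice lies in a thin slab along one facet. In the second case we find that facet and condition on its direction. This doubles the mass of the slice, so it can happen only logarithmically many times in a row. The algorithm enumerates all such walks.

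### 2.2 SQ Lower Bounds: Theorems 1.5 and 1.6

A degree-$m$ polynomial has at most an $O(a\sqrt m)$ fraction of its Gaussian $L_1$ norm on $[-a,a]$. By duality, a perturbation of size $O(a\sqrt m)$ outside this interval can cancel its first $m$ moments. Noise of rate $\eta$ therefore hides a slab of width $\gamma$ up to degree about $\eta^2/\gamma^2$. For $\eta=1/2$, we erase all signal from a wedge except near its tip, where its sections are thin slabs.

## 3 Preliminaries

We write $x_U$ for the projection of $x$ onto a subspace $U$, and we use $\mathcal N$ for the standard Gaussian on any subspace. The *slack* of facet $j$ is $s_j(x)=b_j-a_j\cdot x$. We set $K_{-t}=\{x:s_j(x)\ge t\ \ \forall j\}$, and similarly for other polytopes. Running times count arithmetic operations and Gaussian draws, and we assume $d\ge2$.

The Ornstein–Uhlenbeck operator is
$$T_\sigma g(z)=\mathbf E_{z'\sim\mathcal N}\,g\big(\sqrt{1-\sigma^2}\,z+\sigma z'\big).$$
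It multiplies the degree-$i$ Hermite component of $g$ by $(1-\sigma^2)^{i/2}$.

**Fact 3.1 (Gaussian Estimates).** *Let $z\sim\mathcal N$ and $t\ge0$. Let $u$ be a unit vector and $W$ a subspace.*

1. *$\Pr[u\cdot z>t]\le e^{-t^2/2}$ and $\Pr[\|z_W\|>\sqrt{\dim W}+t]\le e^{-t^2/2}$.*
2. *$u\cdot z$ lies in a given interval of length $t$ with probability at most $0.4t$.*
3. *$\|\mathbf E[z\mid z\in A]\|\le\sqrt{2\ln(1/\mathcal N(A))}$ for every set $A$ of positive measure.*

**Fact 3.2 (Prékopa [Pré73]).** *If $C\subseteq\mathbb R^{n'}\times\mathbb R^n$ is convex, then $p\mapsto\mathcal N(\{z:(p,z)\in C\})$ is log-concave.*

**Fact 3.3 (Nazarov [Naz03]; see [KOS08, CCK17]).** *A polytope with $k$ facets satisfies $\mathcal N(K\setminus K_{-t})\le t(\sqrt{2\ln k}+2)$ for all $t\geq0$.*

## 4 Learning Polytopes with Massart Noise

The formal version of Theorem 1.4 is the following.

**Theorem 4.1.** *Let $\mathcal D$ be as in Definition 1.1, with $\beta>0$ and $\mathcal N(K)\ge\gamma\ge\epsilon$. Let $L=\lceil C\ln(2k/(\beta\epsilon))\rceil$ for a sufficiently large absolute constant $C$. Given $k,\beta,\gamma,\epsilon$, Algorithm 1 uses $d^{O(L^{108}/\gamma^2)}$ samples and time. With probability at least $0.99$, it outputs a polytope $\widehat K$ with at most $\lceil k\ln(10/\epsilon)\rceil$ facets and $\mathcal N(K\triangle\widehat K)\le\epsilon$.*

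The excess error of $\widehat K$ is at most $\mathcal N(K\triangle\widehat K)$, so this implies Theorem 1.4. In this section we fix
$$\delta=\gamma L^{-44},\qquad \mu=e^{-L/10},\qquad \tau=e^{-L/2},\qquad \zeta=e^{-L}.$$
We use freely that $L$ exceeds any given absolute constant and that $k,1/\beta,1/\gamma,1/\epsilon\le e^{L/100}$. By Fact 3.3,
$$\mathcal N(K_{-\delta-\mu})\ge\gamma/2.\tag{1}$$

**Definition 4.2 (Slices).** A *slice* is a pair $(U,p)$, where $U$ is a subspace and $p\in U$. Let $\theta_j=\theta_j(U)=\|(a_j)_{U^\perp}\|$. Let $u_j=(a_j)_{U^\perp}/\theta_j$, with $u_j=0$ if $\theta_j=0$. Thus $s_j(p+z)=s_j(p)-\theta_j\,u_j\cdot z$ for $z\in U^\perp$. For $\alpha,m\ge0$, define the *core* and its mass by
$$\mathcal C(U,p;\alpha,m)=\{z\in U^\perp: s_j(p+z)\ge\alpha\theta_j+m\ \ \forall j\},\qquad M(U,p;\alpha,m)=\mathcal N(\mathcal C(U,p;\alpha,m)).$$
The slice is *visible* if $M(U,p;\delta/2,4\zeta)\ge e^{-L}$. Facet $j$ is *nearby* if $\theta_j\ge2\zeta$ and $s_j(p)\le L^3\theta_j$.

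We use two properties of cores. First, $M$ is log-concave in $(p,\alpha,m)$, by Fact 3.2. Second, enlarging $U$ cannot increase any $\theta_j$. Hence, for a unit vector $v\in U^\perp$,
$$M(U+\mathbb Rv,\ p+\ell v;\ \alpha,m)\ \ge\ \Pr_{z\sim\mathcal N}\big[z\in\mathcal C(U,p;\alpha,m)\ \big|\ v\cdot z=\ell\big].\tag{2}$$

### 4.1 The Slice Oracle

The labels are used only in the following subroutine.

**Proposition 4.3 (Slice Oracle).** *There is an algorithm that takes a slice $(U,\hat p)$ with $\dim U\le4L^2$ and $\|\hat p\|\le2L^2$, and uses $d^{O(L^{108}/\gamma^2)}$ samples and time. It accepts or rejects, and it returns a list of at most $e^{O(L^{18})}$ unit vectors in $U^\perp$. With probability at least $1-e^{-L^{21}}$, both of the following hold.*

1. *Let $(U,p)$ be any visible slice with $\|p-\hat p\|\le\zeta$. Then the algorithm accepts. Moreover, for each facet $j$ that is nearby in $(U,p)$, the list contains $v$ with $\|v-u_j\|\le L^{-2}$.*
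2. *If the algorithm accepts, then $s_j(\hat p)\ge-\zeta-L\theta_j$ for all $j$.*

We first show how to find a direction in which a known set has almost no tail.

**Lemma 4.4 (Normals from Random Shifts).** *Let $R$ be sufficiently large and $\Lambda=R^3$. Given membership access to $H\subseteq\mathbb R^n$, one can sample a unit vector $v$ in time $\mathrm{poly}(n)e^{O(\Lambda^2)}$ with the following property. If a unit vector $u$ satisfies*
$$\mathcal N(H)\ge e^{-R},\qquad \mathcal N(H\cap\{u\cdot x\ge R\})\le e^{-6\Lambda^2},$$
*then $\|v-u\|\le4/R$ with probability at least $e^{-2\Lambda^2}$.*

*Proof.* Draw $g\sim\mathcal N$. Set $H_g=\{z:(g+z)/\sqrt2\in H\}$, $F(g)=\mathcal N(H_g)$ and $w(g)=\mathbf E[z\mid z\in H_g]$. We estimate $w(g)$ by drawing $ne^{4\Lambda^2}$ Gaussian points and averaging those in $H_g$. We output the negative of the estimate, normalized. If this is undefined, we output any unit vector.

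Let $E$ be the event $u\cdot g\in[\Lambda,\Lambda+1]$, which has probability at least $e^{-\Lambda^2}$. Given $u\cdot g=t$, the point $x=(g+z)/\sqrt2$ has density
$$\sqrt2\exp\big(-(u\cdot x-t/\sqrt2)^2+(u\cdot x)^2/2\big)$$
with respect to $\mathcal N$. For $t\in[\Lambda,\Lambda+1]$ and $|u\cdot x|\le R$, this is at least $e^{-(\Lambda+2R)^2/2}$. The part of $H$ with $|u\cdot x|\le R$ has mass at least $e^{-R}/2$. Therefore
$$\mathbf E[F\mid E]\ge4\varphi,\qquad\text{where }\varphi=e^{-(\Lambda+3R)^2/2}\ge e^{-\Lambda^2}.$$
Since $F\le1$, the events $E$ and $F\ge\varphi$ hold together with probability at least $3e^{-2\Lambda^2}$.

Let $B(g)$ be the measure of the set of $z\in H_g$ with $u\cdot(g+z)/\sqrt2\ge R$. By assumption $\mathbf EB\le e^{-6\Lambda^2}$, so $B>e^{-4\Lambda^2}$ has probability at most $e^{-2\Lambda^2}$. Thus, with probability at least $2e^{-2\Lambda^2}$, we have $E$, $F\ge\varphi$ and $B\le e^{-4\Lambda^2}$.

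Fix such a $g$. Outside a part of measure $B$, the set $H_g$ satisfies $u\cdot z\le\sqrt2R-\Lambda$. Applying Cauchy–Schwarz on the exceptional part gives
$$u\cdot w(g)\le(\sqrt2R-\Lambda)(1-B/F)+\sqrt B/F\le2R-\Lambda.$$
By Fact 3.1, $\|w(g)\|\le\Lambda+3R$. So $-w(g)/\|w(g)\|$ has inner product at least $1-5R/\Lambda$ with $u$, and its distance from $u$ is at most $\sqrt{10}/R$.

Finally, $\mathbf E[\|z\|^2\mid z\in H_g]\le n/\varphi$. By Chebyshev's inequality, the estimate is within distance $1$ of $w(g)$ with probability at least $1/2$. After normalization this adds an error of $O(1/\Lambda)$. ∎

*Proof of Proposition 4.3.* Keep the examples with $\|x_U-\hat p\|\le\zeta$, an event of probability $e^{-O(L^4)}$. For these examples, $z=x_{U^\perp}$ is exactly standard Gaussian. Let $\psi(z)$ be their conditional mean label. Then $\psi(z)\ge\beta$ if all slacks are nonnegative on the window above $z$. Likewise, $\psi(z)\le-\beta$ if some slack is negative on that whole window.

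Set
$$R=2L^3,\qquad \Lambda=R^3,\qquad \xi=e^{-6\Lambda^2},\qquad \sigma=\delta/(8L),\qquad\rho=\sqrt{1-\sigma^2}.$$
Estimate the Hermite coefficients of $\psi$ up to degree
$$D=\lceil\sigma^{-2}\ln(16/(\beta^2\xi))\rceil=O(L^{108}/\gamma^2),$$
and let $q$ be the resulting estimate of $T_\sigma\psi$. The squared $L_2$ truncation error is at most $(1-\sigma^2)^D\le\beta^2\xi/16$. With $N$ retained examples, the expected squared estimation error is at most $(d+1)^D/N$. By Markov's inequality, $N=d^{O(D)}$ ensures $\|q-T_\sigma\psi\|_2^2\le\beta^2\xi/4$ with the required probability.

Let $H=\{q>0\}$. On the set where $|T_\sigma\psi|\ge\beta/2$, the signs of $q$ and $T_\sigma\psi$ then disagree on measure at most $\xi$.

Estimate $\mathcal N(H)$ within $e^{-L}/10$, and accept if the estimate is at least $3e^{-L}/8$. Form the list from $e^{3\Lambda^2}$ runs of Lemma 4.4 on $H$. With the required probability, the estimate is accurate and the list approximates every $u_j$ that satisfies the hypotheses of that lemma.

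We use the following observation twice. Since $\Pr[\sigma u\cdot z'\le-1]\le\beta/4$ for any unit vector $u$,
$$\psi\le-\beta\text{ on }\{u\cdot z>c\}\quad\Longrightarrow\quad T_\sigma\psi\le-\beta/2\text{ on }\{\rho\,u\cdot z\ge c+1\}.\tag{3}$$

*Item 1.* Let $z\in\mathcal C(U,p;\delta/2,4\zeta)$ satisfy $|u_j\cdot z|\le L$ for all $j$. With probability at least $1-\beta/4$, also $|u_j\cdot z'|\le L$ for all $j$. In that case
$$|u_j\cdot(\rho z+\sigma z'-z)|\le\sigma^2L+\sigma L\le\delta/2.$$
The window is within $2\zeta$ of $p$, so all slacks are positive on the window above $\rho z+\sigma z'$. Hence $T_\sigma\psi(z)\ge\beta/2$. It follows that
$$\mathcal N(H)\ge e^{-L}-2ke^{-L^2/2}-\xi\ge e^{-L}/2,$$
and the algorithm accepts.

If $j$ is nearby, then on the window above $z$ we have $s_j\le s_j(p)+2\zeta-\theta_ju_j\cdot z$. This is negative when $u_j\cdot z>L^3+1$. By (3), $\mathcal N(H\cap\{u_j\cdot z\ge R\})\le\xi$. Lemma 4.4 applies, and $4/R\le L^{-2}$.

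*Item 2.* Suppose $s_j(\hat p)<-\zeta-L\theta_j$. If $\theta_j=0$, then $\psi\le-\beta$ everywhere and $\mathcal N(H)\le\xi$. Otherwise $\psi\le-\beta$ on $\{u_j\cdot z>-L\}$, and (3) gives
$$\mathcal N(H)\le\Pr[u_j\cdot z<-L/2]+\xi<e^{-L}/4.$$
In both cases the algorithm rejects. ∎

### 4.2 A Gaussian Polytope is Stable or Thin

Fact 3.3 bounds the mass near the boundary in absolute terms. Our slices can have mass as small as $e^{-L}$, so we need a bound relative to their mass. A thin slab shows that no such bound holds in general. The next proposition shows that this is the only way it can fail.

**Proposition 4.5 (Stable or Thin).** *Let $P=\{z\in\mathbb R^n:u_j\cdot z\le c_j\ \forall j\}$ be defined by at most $e^L$ unit vectors $u_j$, and suppose $\mathcal N(P)\ge e^{-L}$. If $\delta\le L^{-44}$, then at least one of the following holds.*

1. *$\mathcal N(P_{-\delta})\ge\mathcal N(P)/2$.*
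2. *For some $j$, $\ \mathcal N(P\cap\{u_j\cdot z<c_j-1/L\})\le e^{-2L}$.*

*Proof.* Set $\kappa=L^{-13}$, $\lambda=L^{-28}$, $\sigma_1=L^{-15}$, $\sigma_2=\lambda/(3L)$ and $\rho_i=\sqrt{1-\sigma_i^2}$. Call $x\in P$ *typical* if

- (a) $T_{\sigma_1}\mathbf 1_P(x)\ge e^{-2L}$, and
- (b) $\|x_W\|\le L^2$ for every subspace $W$ spanned by at most $34L$ of the $u_j$.

Let $A\subseteq P$ be the set where (a) fails. The Hermite expansion gives the first inequality in
$$\mathcal N(A)^2\le\langle\mathbf 1_A,T_{\sigma_1}\mathbf 1_A\rangle\le\langle\mathbf 1_A,T_{\sigma_1}\mathbf 1_P\rangle\le e^{-2L}\mathcal N(A).$$
Thus $\mathcal N(A)\le e^{-2L}$. By a union bound, (b) fails on measure at most $e^{34L^2}e^{-L^4/4}\le e^{-2L}$.

Let $I(x)=\{j:c_j-u_j\cdot x\le\lambda\}$ be the set of almost tight constraints. We distinguish two cases.

**Case 1: for some typical $x$, a distribution $\pi$ on $I(x)$ has $\|\sum_j\pi_ju_j\|\le\kappa$.** We prove Item 2. The plan is to show that these normals are close to a subspace of dimension $O(L)$, and then to sparsify $\pi$.

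Let
$$Z=\{z:\rho_1x+\sigma_1z\in P,\ \ |u_j\cdot z|\le L\ \forall j\},$$
and let $\nu$ be the Gaussian conditioned on $Z$. By (a), $\mathcal N(Z)\ge e^{-3L}$. For $z\in Z$ and $j\in I(x)$, property (b) gives
$$u_j\cdot z\le(\lambda+\sigma_1^2L^2)/\sigma_1=2\kappa,$$
and hence $|u_j\cdot z|\le4\kappa-u_j\cdot z$. By Fact 3.1, $\|\mathbf E_\nu z\|\le\sqrt{6L}$. Therefore
$$\sum_j\pi_j\mathbf E_\nu(u_j\cdot z)^2\le L\sum_j\pi_j\mathbf E_\nu|u_j\cdot z|\le L(4\kappa+\kappa\sqrt{6L})\le\kappa L^2.\tag{4}$$

Let $V$ be spanned by the eigenvectors of $\mathbf E_\nu zz^\top$ with eigenvalue at most $1/2$, and let $r=\dim V$. By Jensen's inequality,
$$e^{-r/4}\le\mathbf E_\nu e^{-\|z_V\|^2/2}\le e^{3L}2^{-r/2},$$
so $r\le32L$. Since $\mathbf E_\nu(u_j\cdot z)^2\ge\|(u_j)_{V^\perp}\|^2/2$, inequality (4) implies
$$\sum_j\pi_j\|(u_j)_{V^\perp}\|\le\sqrt{2\kappa}\,L.$$

Apply Carathéodory's theorem to the points $\big((u_j)_V,\|(u_j)_{V^\perp}\|\big)\in V\times\mathbb R$. It gives a distribution $\pi'$ with the same average, supported on at most $r+2\le34L$ elements of $I(x)$. The vector $\bar u=\sum_j\pi'_ju_j$ then satisfies
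$$\|\bar u\|\le\kappa+\sqrt{2\kappa}\,L\le L^{-5}.$$
By (b), $\sum_j\pi_j'c_j\le\lambda+\bar u\cdot x\le\lambda+L^{-3}$.

Outside a set of measure $e^{-L^2/2}$ we have $\bar u\cdot z\ge-L^{-4}$, and then
$$\sum_j\pi'_j(c_j-u_j\cdot z)\le2L^{-3}.$$
For $z\in P$, every term of this sum is nonnegative. The index of largest weight has $\pi_j'\ge1/(34L)$, so it satisfies $c_j-u_j\cdot z\le68L^{-2}\le1/L$. This is Item 2.

**Case 2: there is no such $x$.** We prove Item 1 by pushing typical points inward.

For each typical $x$, there is a vector $e$ with $\|e\|\le1/\kappa$ and $u_j\cdot e\ge1$ for all $j\in I(x)$. Indeed, take $e=w/\|w\|^2$, where $w$ is the shortest vector in the convex hull of these $u_j$. If $I(x)$ is empty, take $e=0$.

Write $x=\rho_2x'+\sigma_2z$, with $x'$ and $z$ independent Gaussians. Let
$$I'(x')=\{j:c_j-\rho_2u_j\cdot x'\le2\sigma_2L\}.$$
Let $e(x')$ be the shortest vector with $u_j\cdot e\ge1$ for all $j\in I'(x')$, provided it exists and has norm at most $1/\kappa$. Otherwise let $e(x')=0$.

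Let $\mathcal E$ be the event that $x$ is typical, $|u_j\cdot z|\le L$ for all $j$, and $|e(x')\cdot z|\le L/\kappa$. Since $e(x')$ is independent of $z$,
$$\Pr[\mathcal E]\ge\mathcal N(P)-3e^{-2L}\ge0.9\,\mathcal N(P).$$

On $\mathcal E$ we have $I'(x')\subseteq I(x)$, so $e(x')$ satisfies its defining inequalities. We claim that $x-\delta e(x')\in P_{-\delta}$. For $j\in I'(x')$, the slack is nonnegative and grows by at least $\delta$. For any other $j$, the new slack is at least $\sigma_2L-\delta/\kappa\ge\delta$.

For fixed $x'$, this move translates $z$ by $-w$, where $w=\delta e(x')/\sigma_2$. We have $\|w\|\le3L^{-2}$, and $|w\cdot z|\le3/L$ on $\mathcal E$. The translation therefore multiplies the Gaussian density by $e^{w\cdot z-\|w\|^2/2}\ge0.9$. Integrating over $x'$ gives $\mathcal N(P_{-\delta})\ge0.81\,\mathcal N(P)$. ∎

For slices, the proposition takes the following form.

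**Lemma 4.6 (Restoring the Margin).** *Let $m\ge16L\zeta$. Suppose that*
$$M:=M(U,p;\delta/2,m)\ge\tau/20\qquad\text{and}\qquad M(U,p;\delta,m/2)<M/4.$$
*Then $(U,p)$ is visible and has a nearby facet $j$ with the following property. For every unit $v\in U^\perp$ with $\|v-u_j\|\le L^{-2}$, there is $|\ell|\le L$ such that*
$$M(U+\mathbb Rv,\ p+\ell v;\ \delta/2,m)\ge2M.$$

*Proof.* Visibility is immediate. Call $j$ *live* if $\theta_j\ge m/(8L)$. Let $P$ be defined by the live constraints of $\mathcal C=\mathcal C(U,p;\delta/2,m)$, namely
$$u_j\cdot z\le c_j:=(s_j(p)-m)/\theta_j-\delta/2.$$
Then $\mathcal C\subseteq P$.

Consider a facet $j$ that is not live. The set $\mathcal C$ contains a point with $|u_j\cdot z|\le L$, so $s_j(p)\ge7m/8$. Every $z$ with $u_j\cdot z\le L$ then has $s_j(p+z)\ge3m/4\ge\delta\theta_j+m/2$. Consequently
$$\mathcal N(P_{-\delta})\le M(U,p;\delta,m/2)+ke^{-L^2/2}<M/2\le\mathcal N(P)/2.$$

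By Proposition 4.5, there is a live $j$ such that $\mathcal C$ lies in the slab $c_j-1/L\le u_j\cdot z\le c_j$, up to measure $e^{-2L}$. This slab has mass at least $e^{-L}$, so $|c_j|\le L/2$. Hence $s_j(p)=\theta_j(c_j+\delta/2)+m\le9L\theta_j$. Also $\theta_j\ge m/(8L)\ge2\zeta$, so $j$ is nearby.

We have $|(v-u_j)\cdot z|\le1/L$ outside measure $2e^{-L^2/2}$. So $\mathcal C$ has mass at least $M/2$ in $\{|v\cdot z-c_j|\le2/L\}$, which is a set of measure at most $2/L$. For some $\ell$ with $|\ell-c_j|\le2/L$, the section of $\mathcal C$ at $v\cdot z=\ell$ therefore has measure at least $LM/4\ge2M$. Now apply (2). ∎

### 4.3 Walking to the Boundary

We can now state the algorithm.

> **Algorithm 1: Learning a Massart Polytope**
>
> 1. Build a tree of subspaces with root $\{0\}$ and depth at most $4L^2$. At each node $U$, call the slice oracle on every point $\hat p$ of a $\zeta$-net of the ball of radius $2L^2$ in $U$. Unless the maximum depth has been reached, create a child $U+\mathbb Rv$ for each returned vector $v$.
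> 2. For each node $U$ of depth at most $2L^2$ and each $w$ in a $\mu$-net of its unit sphere, form the *candidate* halfspace $H_w=\{x:w\cdot x\le t_w\}$, where
> $$t_w=3\mu+\max\{w\cdot\hat p:\ (U',\hat p)\text{ was accepted, and }U'\text{ is }U\text{ or a descendant of }U\}.$$
> 3. Draw an unlabeled Gaussian sample and set $\widehat K=\mathbb R^d$. For $k'=\lceil k\ln(10/\epsilon)\rceil$ rounds, intersect $\widehat K$ with the candidate that removes the most remaining sample points. Output $\widehat K$.

The dimension of a node equals its depth, and grids give nets of size $e^{O(L^3)}$. There are thus $e^{O(L^{20})}$ oracle calls and candidates. With probability at least $0.999$, every call satisfies Proposition 4.3. We assume this from now on.

**Proposition 4.7 (The Tree Reaches Every Significant Cap).** *Let $U_0$ be a node of depth at most $2L^2$. Let $a$ be a unit vector, and suppose that $S=K_{-\mu}\cap\{a\cdot x\ge t\}$ has $\mathcal N(S)\ge\tau$.*

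1. *If $a\in U_0$, then some node $U$ at most $2L^2$ levels below $U_0$ has a visible slice $(U,p)$ with $\|p\|\le2L^2$ and $a\cdot p\ge t-\mu$.*
2. *If $a=a_i$ and $t=b_i-2\mu$, then some node $U$ at most $2L^2$ levels below $U_0$ has $\theta_i(U)\le\mu$.*

*Proof.* We exhibit a path in the tree. Its state consists of a node $U$, a current point $p\in U$, a goal $p^*\in U$ and a margin $m$. At the start of each round, the state satisfies
$$M(U,p;\delta,m)\ge\tau/100,\qquad \mathcal N(\{z\in U^\perp:p^*+z\in S\})\ge\tau/2.\tag{5}$$

**Initialization.** Take $U=U_0$ and $m=\mu$. A Gaussian point of $U_0$ has norm at most $3L$, except with probability $e^{-L^2/2}$. By (1) and averaging, there is $p$ with $\|p\|\le3L$ and $M(U,p;\delta,\mu)\ge\tau$. Likewise, there is $p^*$ with $\|p^*\|\le3L$ at which the section of $S$ has measure at least $\tau-e^{-L^2/2}$.

**Extensions.** Suppose $(U,p)$ is visible and $j$ is nearby. By Proposition 4.3, applied at a net point close to $p$, there is a child $U+\mathbb Rv$ with $\|v-u_j\|\le L^{-2}$.

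To *extend along $j$*, we move to this child and replace $p,p^*$ by $p+\ell v,\ p^*+\ell^*v$, with $|\ell|,|\ell^*|\le L$. By averaging, we choose $\ell^*$ so that the measure of the section of $S$ drops by at most $2e^{-L^2/2}$. The choice of $\ell$ is specified below.

**Rounds.** We perform $L$ rounds, each with three steps.

- **(A)** This step is used only for Item 2. If $\theta_i\le\mu$, stop. Otherwise, if facet $i$ is nearby, extend along $i$, which at least halves $\theta_i$. By (2), we can choose $\ell$ so that $M(U,p;\delta,m)\ge\tau/200$.
- **(B)** Replace $p$ by $(p+p^*)/2$. The section of $S$ at $p^*$ lies in $\mathcal C(U,p^*;0,m)$, so log-concavity gives
$$M(U,p;\delta/2,m)\ge\sqrt{(\tau/200)(\tau/2)}=\tau/20.$$
- **(C)** While $M(U,p;\delta,m/2)<\tau/100$, extend along the facet given by Lemma 4.6, with the value of $\ell$ given there. Each extension doubles $M(U,p;\delta/2,m)$, so there are at most $L$ of them. Then halve $m$. This restores the first inequality of (5).

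We check that these steps are available throughout. There are at most $L(L+1)\le2L^2$ extensions in total, so the path stays within the tree and the second inequality of (5) persists. Each extension adds at most $L^2$ to $\max(\|p\|^2,\|p^*\|^2)$, and step (B) does not increase it. Both norms therefore stay below $2L^2$. Finally, $m\ge\mu2^{-L}\ge16L\zeta$. So Lemma 4.6 applies in step (C), and (5) implies visibility.

**Progress.** Let $g=\max(t-a\cdot p,0)$ and $\theta=\|a_{U^\perp}\|$ at the start of a round. Let $g'$ and $\theta'$ be their values at its end. Since $\mathcal N(S)\ge\tau$ forces $t\le L$, initially $g\le4L$.

An extension changes $a\cdot p$ by at most $L\theta$. By (5), the section of $S$ at $p^*$ contains a point with $a\cdot z\le L\theta$, so $t-a\cdot p^*\le L\theta$. Summing over the three steps gives
$$g'\le g/2+2L^2\theta.\tag{6}$$

For Item 1 we have $\theta=0$. After $L$ rounds, $g\le4L\,2^{-L}\le\mu$, and the slice is visible by (5).

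For Item 2, let $\Psi=g+16L^2\theta$, and consider a round in which we do not stop. If step (A) extends, then $\theta'\le\theta/2$, and (6) gives
$$\Psi'\le g/2+10L^2\theta\le\tfrac58\Psi.$$
If it does not, then $\theta>\mu\ge2\zeta$ and $s_i(p)>L^3\theta$. Hence $g=s_i(p)-2\mu\ge(L^3-2)\theta$, and
$$\Psi'\le g/2+18L^2\theta\le\tfrac58g\le\tfrac58\Psi.$$
After $L$ rounds, $\theta\le\Psi\le20L^2(5/8)^L\le\mu$. ∎

### 4.4 Proof of Theorem 4.1

The initialization above shows that every node of depth at most $2L^2$ has a visible slice with $\|p\|\le3L$. So each threshold $t_w$ is well defined. We show that no candidate removes much of $K$, and that a few candidates remove nearly everything else.

**Claim 4.8.** *Every candidate satisfies $\mathcal N(K_{-\mu}\setminus H_w)<\tau$.*

*Proof.* Otherwise, apply Item 1 of Proposition 4.7 at the node of $w$, with $a=w$ and $t=t_w$. It gives a visible slice with $w\cdot p\ge t_w-\mu$. A net point $\hat p$ within distance $\zeta$ of $p$ is accepted, and $w\cdot\hat p\ge t_w-2\mu$. This contradicts the definition of $t_w$. ∎

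**Claim 4.9.** *Some set of at most $k$ candidates has an intersection of mass at most $\mathcal N(K)+\epsilon/10$.*

*Proof.* Let
$$J=\{i:\mathcal N(K_{-\mu}\cap\{s_i\le2\mu\})\ge\tau\},\qquad K_J=\{x:s_i(x)\ge0\ \ \forall i\in J\}.$$

We first show that the facets outside $J$ can be dropped together. By Fact 3.2, the function
$$F(r)=\mathcal N\big(\{x:\ s_i(x)\ge\mu\ \ \forall i\in J,\quad s_i(x)\ge\mu-r\ \ \forall i\notin J\}\big)$$
is log-concave. We have $F(0)=\mathcal N(K_{-\mu})\ge\gamma/2$ and $F(-\mu)\ge F(0)-k\tau$. Therefore
$$F(2L)\le F(0)\left(\frac{F(0)}{F(-\mu)}\right)^{2L/\mu}\le F(0)\exp\left(\frac{8kL\tau}{\gamma\mu}\right)\le\mathcal N(K)+\mu.$$
Since $\mathcal N(K)\ge\gamma$, every $b_i\ge-L/2$. So a constraint $s_i\ge\mu-2L$ fails on measure at most $e^{-L^2/2}$. It follows that
$$\mathcal N(K_J)\le F(2L)+k\mu+ke^{-L^2/2}\le\mathcal N(K)+3k\mu.$$

Now let $i\in J$. Item 2 of Proposition 4.7, applied at the root, gives a node $U$ of depth at most $2L^2$ with $\theta_i(U)\le\mu$. Its net contains $w$ with $\|w-a_i\|\le3\mu$.

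By Item 2 of Proposition 4.3, every accepted point at $U$ or below satisfies $a_i\cdot\hat p\le b_i+\zeta+L\mu$. As $\|\hat p\|\le2L^2$, we obtain $t_w\le b_i+7L^2\mu$. Also $|(w-a_i)\cdot x|\le3L\mu$ outside measure $2e^{-L^2/2}$. Hence
$$\mathcal N(H_w\cap\{s_i<0\})\le\Pr[b_i<a_i\cdot x\le b_i+8L^2\mu]+2e^{-L^2/2}\le4L^2\mu.$$
The intersection of these $|J|$ candidates has mass at most $\mathcal N(K_J)+4kL^2\mu\le\mathcal N(K)+\epsilon/10$. ∎

It remains to analyze Step 3. By Hoeffding's inequality, a sample of size $\mathrm{poly}(k,L,1/\epsilon)$ estimates the mass of every intersection of at most $k'$ candidates within $\epsilon/10$, with probability $0.999$.

Let $\Delta$ be the empirical mass of the current $\widehat K$ minus that of the intersection in Claim 4.9. If $\Delta>0$, one of the candidates in that claim removes empirical mass at least $\Delta/k$. After $k'$ rounds, $\Delta\le(1-1/k)^{k'}\le\epsilon/10$. Thus $\mathcal N(\widehat K)\le\mathcal N(K)+4\epsilon/10$.

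By Claim 4.8, $\mathcal N(K\setminus\widehat K)\le k\mu+k'\tau\le\epsilon/10$. We conclude that
$$\mathcal N(K\triangle\widehat K)=\mathcal N(\widehat K)-\mathcal N(K)+2\mathcal N(K\setminus\widehat K)\le\epsilon.$$
The total cost is $e^{O(L^{20})}$ times that of one oracle call, which is $d^{O(L^{108}/\gamma^2)}$. ∎

## 5 Statistical Query Lower Bounds

The parameters fixed in Section 4 are not used in this section.

### 5.1 Background on SQ Lower Bounds

An SQ algorithm [Kea98] accesses $\mathcal D$ by submitting functions $q(x,y)\in[-1,1]$. It receives $\mathbf E_{\mathcal D}[q]$ up to an adversarial additive error, called the *tolerance*. Algorithm 1 uses the labels only to estimate Hermite coefficients on windows, so it fits this model after the Hermite polynomials are truncated.

We use the hidden-direction method of [DKS17] and include its short proof in the form we need. Write $x=(x_0,x')\in\mathbb R\times\mathbb R^{d-1}$.

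**Lemma 5.1.** *Let $d$ be large and $m\le\sqrt d$. Let $G:\mathbb R\to[-1,1]$ be orthogonal under $\mathcal N$ to all polynomials of degree at most $m$, and let $\chi:\mathbb R\to\{0,1\}$. Suppose that $\mathcal D_0$ and $\mathcal D_v$, for unit vectors $v$, are distributions with $x\sim\mathcal N$ and*
$$\Pr_{\mathcal D_v}[y=1\mid x]=\Pr_{\mathcal D_0}[y=1\mid x]+\chi(x_0)G(v\cdot x').$$
*Let $e_0$ be the Bayes error of $\mathcal D_0$, and let $\tau=3d^{-(m+1)/10}$. Consider an algorithm making at most $2^{\sqrt d}$ queries of tolerance at least $\tau$. For some $v$ and some valid oracle, its output has error at least $e_0-\tau$ on $\mathcal D_v$ with probability $1-o(1)$.*

*Proof.* A random choice gives $2^{\Omega(d^{3/5})}$ unit vectors whose pairwise inner products are at most $d^{-1/5}$ in absolute value. Let $G_v(x)=\chi(x_0)G(v\cdot x')$. For distinct vectors in this set, the Hermite expansion gives
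$$|\mathbf E[G_vG_{v'}]|\le\lambda:=d^{-(m+1)/5}.$$

For a query $q$, we have $\mathbf E_{\mathcal D_v}q-\mathbf E_{\mathcal D_0}q=\mathbf E[G_v\bar q]$, where $\bar q=q(\cdot,1)-q(\cdot,-1)$ has norm at most $2$. If this difference exceeds $\tau=3\sqrt\lambda$ for $n$ of the vectors, then Cauchy–Schwarz gives $n\tau\le2\sqrt{n+n^2\lambda}$. Hence $n\le1/\lambda$. The same holds for differences below $-\tau$.

Fix the algorithm's random choices and answer every query according to $\mathcal D_0$. Treat the error of the output as one more query. All these answers are valid for $\mathcal D_v$, except for at most $2(2^{\sqrt d}+1)/\lambda$ vectors, which is a $o(1)$ fraction of the set. For the other vectors, the output has error at least $e_0-\tau$. Averaging over the random choices completes the proof. ∎

### 5.2 SQ Lower Bound for Constant-Bounded Massart Noise

Both lower bounds come from the following construction.

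**Proposition 5.2 (Hiding an Interval).** *Let $I=[-a,a]$ and suppose $\kappa:=2a\sqrt{2m+1}\le1/2$. Every measurable $w:I\to[-1,1]$ extends to a function $G$ on $\mathbb R$ such that $|G|\le2\kappa$ outside $I$, and $\mathbf E_{\mathcal N}[Gp]=0$ for all polynomials $p$ of degree at most $m$.*

*Proof.* We first recall the proof of a classical Nikolskii-type inequality. Let $F=p\phi$, where $\phi$ is the Gaussian density, and take norms with respect to Lebesgue measure.

The function $F$ is a combination of the first $m+1$ Hermite functions. These are eigenfunctions of $-\partial_z^2+z^2$ with eigenvalues at most $2m+1$, so $\|F'\|_2\le\sqrt{2m+1}\,\|F\|_2$. Hence
$$\|F\|_\infty^2\le\|F\|_2\|F'\|_2\le\sqrt{2m+1}\,\|F\|_2^2\le\sqrt{2m+1}\,\|F\|_\infty\|F\|_1.$$
It follows that $\mathbf E[|p|\mathbf 1_I]\le\kappa\,\mathbf E|p|$, and so $\mathbf E[|p|\mathbf 1_I]\le2\kappa\,\mathbf E[|p|\mathbf 1_{I^c}]$.

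View the polynomials of degree at most $m$ as a subspace of $L^1(I^c,\mathcal N)$. On this subspace, the functional $p\mapsto-\mathbf E[wp\mathbf 1_I]$ has norm at most $2\kappa$. By the Hahn–Banach theorem, it is represented by a function on $I^c$ bounded by $2\kappa$. Let $G$ equal this function on $I^c$. ∎

*Proof of Theorem 1.5.* Let $a=2\gamma$, and let $m$ be the largest integer with $2a\sqrt{2m+1}\le\eta/4$. If $c$ is small enough, then $m=\Theta(\eta^2/\gamma^2)$ and $9\le m\le\sqrt d$. Apply Proposition 5.2 with $w=1-\eta/2$, and set
$$\Pr_{\mathcal D_0}[y=1\mid x]=\eta/2,\qquad\Pr_{\mathcal D_v}[y=1\mid x]=\eta/2+G(v\cdot x').$$

The second probability equals $1$ on the slab $K=\{|v\cdot x'|\le a\}$ and lies in $[0,\eta]$ elsewhere. So $\mathcal D_v$ is an $\eta$-Massart distribution for $K$, which is an intersection of two halfspaces with $\mathcal N(K)\ge1.4\gamma$.

We have $e_0=\eta/2$. Since $\mathbf EG=0$, we also have $\mathrm{OPT}=\eta/2-\mathcal N(K)$. Lemma 5.1, with $\chi\equiv1$, gives excess error at least $1.4\gamma-3/d>\epsilon$. ∎

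**Remark 5.3 (The Role of Convexity).** Multiply the labels of this instance by $\mathrm{sign}(x_0)$. The target becomes the cubic threshold function $\mathrm{sign}\big(x_0(a^2-(v\cdot x')^2)\big)$, whose positive region has mass exactly $1/2$. A learner can undo the multiplication, so the two problems are equivalent. Taking $\gamma=\epsilon$ gives a lower bound of $d^{\Omega(\eta^2/\epsilon^2)}$. Thus, in the SQ model, Theorem 1.4 does not extend to balanced cubic threshold functions.

### 5.3 SQ Lower Bound for General Massart Noise

*Proof of Theorem 1.6.* Let $a=6\sqrt\epsilon$, and let $m$ be the largest integer with $2a\sqrt{2m+1}\le1/8$. If $c$ is small enough, then $m=\Theta(1/\epsilon)$ and $9\le m\le\sqrt d$. Apply Proposition 5.2 with
$$w(z)=\begin{cases}3/4,&|z|\le a/2,\\ 1/4,&a/2<|z|\le a.\end{cases}$$
Let $\chi$ be the indicator of $[a/2,a]$. Under $\mathcal D_0$, let $y=1$ with probability $1/4$ when $\chi(x_0)=1$, and with probability $1/2$ otherwise. Define $\mathcal D_v$ as in Lemma 5.1.

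The wedge $K=\{|v\cdot x'|\le x_0\}$ is an intersection of two orthogonal homogeneous halfspaces. Outside the band $x_0\in[a/2,a]$, the label is uniform. Inside the band there are three cases.

- If $|v\cdot x'|\le a/2$, then $x\in K$ and $y=1$.
- If $a/2<|v\cdot x'|\le a$, then $y$ is uniform.
- If $|v\cdot x'|>a$, then $x\notin K$ and $\Pr[y=1\mid x]\in[0,1/2]$.

So $\mathcal D_v$ is a $1/2$-Massart distribution for $K$.

Conditioned on the band, the Bayes error of $\mathcal D_0$ is $1/4$, while the error of $K$ under $\mathcal D_v$ is $1/4-\mathcal N([-a/2,a/2])$. Outside the band, both errors are $1/2$. Therefore
$$e_0-\mathrm{OPT}=\mathcal N([a/2,a])\cdot\mathcal N([-a/2,a/2])\ge a^2/16>2\epsilon.$$
Lemma 5.1 gives excess error at least $2\epsilon-3/d>\epsilon$. ∎
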